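# Removing the Noise from PAC-Bayes: Generalization Bounds via Quasi-Analyticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed relative entropy measures the information left in the output of a learning algorithm after Gaussian noise is added. Lugosi and Neu showed that it bounds the generalization error of the *noiseless* output, provided that the noise is small and all derivatives of the loss share a common bound. We determine how much smoothness such a guarantee needs. Suppose that the $j$-th derivative of the loss is bounded by $\beta_j$, for a log-convex sequence $\beta$. Then a bounded smoothed relative entropy forces generalization, uniformly in the dimension, if and only if $\sum_j\beta_{j-1}/\beta_j=\infty$. This is the Denjoy–Carleman condition for quasi-analyticity. When the series converges, we identify the unavoidable error up to universal factors in its size and in the noise level. For analytic losses we obtain a dimension-free rate of order $n^{-1/2}$. The same series decides whether uniform convergence on the unit ball of $\mathbb R^d$ holds with $o(d)$ samples.

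**Keywords:** statistical learning, generalization error, smoothed relative entropy, quasi-analytic classes

## 1. Introduction

Let $S_n=(Z_1,\dots,Z_n)$ be an i.i.d. sample from a distribution $\mu$ on $\mathcal Z$, let $Z'\sim\mu$ be a test point, and let $\ell:\mathbb R^d\times\mathcal Z\to[0,1]$ be a loss function. A learning algorithm draws its output $W_n$ from a data-dependent distribution $P_{W_n|S_n}$ on $\mathbb R^d$. Its generalization error is $\mathrm{gen}(P_{W_n|S_n})$, where

$$
\mathrm{gen}(P)=\langle P,\Gamma_\ell\rangle,\qquad \Gamma_\ell(w)=\mathbb E\,\ell(w,Z')-\frac1n\sum_{t=1}^n\ell(w,Z_t).
$$

PAC-Bayesian bounds [15] control this quantity by the relative entropy between $P$ and a prior $P_1$, which is typically infinite for deterministic algorithms. The usual remedy is to add noise to $W_n$, but the guarantee then concerns the noisy hypothesis.

As an application of their online-to-PAC conversions, Lugosi and Neu [14] put the noise in the divergence alone (see also [13]). Let $\zeta\sim\mathcal N(0,I/d)$, and let $G_\tau P$ be the law of $W+\tau\zeta$ for an independent $W\sim P$. The *smoothed relative entropy* is

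$$
\mathcal D_\tau(P\|P_1)=\mathcal D_{\mathrm{KL}}(G_\tau P\,\|\,G_\tau P_1).
$$

Here $\tau$ is the typical length of the noise, equal to $\gamma\sqrt d$ in the notation of [14]. If the $j$-th derivative of the loss is bounded by $\beta_j$, their analysis gives an error of order $\sqrt{\mathcal D_\tau/n}$ multiplied by $\sum_j\beta_j\tau^j$. This series converges only for entire functions of exponential type, so even the sigmoid loss is excluded.

We ask which smoothness classes admit a guarantee of this kind by any method. That is, **when does an algorithm have to generalize merely because a noisy copy of its output carries little information?**

The answer is that the class must be quasi-analytic, meaning that it contains no bump functions. If it contains one, an algorithm can store its training data in a form that the loss can read and that the noise erases. If it contains none, the loss at $w$ can be extrapolated from its averages at noise levels above $\tau$, with coefficients independent of the dimension. For algorithms with $\mathcal D_\tau\le K$ and $1\le K\le n$, our results give the following picture, where $\tau$ is small in the first two rows.

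| Derivative bounds | Worst-case expected generalization error |
|---|---|
| $\beta_j=1$ for $j\le s$, no further bounds | of order $\sqrt{K/n}+\tau^s\min\{1,\sqrt{d/n}\}$ |
| $\beta_j=(j!)^\alpha$ with $\alpha>1$ | an error of $\exp(-\Theta(\tau^{-1/(\alpha-1)}))$ persists while $n\le d$ |
| $\sum_j\beta_{j-1}/\beta_j=\infty$ | tends to zero uniformly in $d$, for every $\tau$ |
| $\beta_j=j!\rho^{-j}$ and $\tau<\rho$ | of order $\sqrt{K/n}$ |

Since large noise levels are allowed, we also improve the factor $d$ in the Wasserstein bound of [14]. It can be replaced by $o(d)$ exactly for the quasi-analytic classes, and by $d/\log^2d$ for the class considered there.

Earlier ways of passing from a noisy output to a noiseless one compare $\ell$ with its Gaussian average. Neu et al. [17] pay for the difference through a sensitivity term. Lemire Paquin, Chaib-Draa and Giguère [12] bound its Rademacher complexity over a ball. Uniform convergence on the ball is known to require $\Omega(d)$ samples for losses with Lipschitz gradients [8], while bounds sublinear in $d$ are known for polynomials of fixed degree [1, 3]. To our knowledge, the boundary between these two behaviors had not been identified.

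The closest techniques come from estimating a smooth function of a Gaussian mean. Koltchinskii and Zhilova [11] obtain the bias $\tau^s$ for $s$ derivatives and show that it is optimal. Chang and Kuchibhotla [6] study bias reduction for Gevrey functionals. Inverting the heat equation and extrapolating in the noise level are classical ideas in measurement-error models [18, 7]. We also use Bang's proof of the Denjoy–Carleman theorem [4, 16] and Wyner's wiretap codes [19].

Section 2 gives a general reduction, Section 3 derives the upper and lower bounds, and Section 4 presents further consequences. Technical lemmas are proved in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\langle P,f\rangle=\int f\,\mathrm dP$, and $T_tf(w)=\mathbb Ef(w+t\zeta)$. Thus $\langle P,T_\tau f\rangle=\langle G_\tau P,f\rangle$. The supremum over $w$ of the multilinear operator norm of $D^jf(w)$ is $\|D^jf\|$. Functions of $(w,z)$ are jointly measurable. Derivatives, Lipschitz constants and $T_t$ refer to $w$, and bounds on them hold for all $z$. The letter $C$ denotes universal constants. We abbreviate

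$$
\mathcal E(P)=\sqrt{\frac{\mathcal D_\tau(P\|P_1)+\log(e/\delta)}{n}}.
$$

A bound *holds uniformly* if, for every $\mu$, $P_1$, $n$ and $\delta\in(0,1)$, it holds for all $P$ simultaneously with probability at least $1-\delta$. We will use the moment bound

$$
\mathbb E|\zeta|^{2j}=\prod_{l=0}^{j-1}(1+2l/d)\le(1+j/d)^j. \tag{1}
$$

## 2. Approximate Deconvolution

If $\ell=T_\tau g$ for a bounded $g$, then $\mathrm{gen}(P)=\langle G_\tau P,\Gamma_g\rangle$, and an ordinary PAC-Bayesian bound applies. The following theorem shows that an approximate representation is enough. The dimension enters only through the remainder.

**Theorem 1.** *Let $0\le\theta\le1\le\Lambda$. Suppose that $\ell=T_\tau g+r$, where $g$ is $(\Lambda/\tau)$-Lipschitz and $r$ is $(\theta/\tau)$-Lipschitz. Then the following bound holds uniformly:*

$$
|\mathrm{gen}(P)|\le C\left(\mathcal E(P)+\frac{\Lambda^2}{\sqrt n}+\theta\min\Big\{1,\sqrt{\frac dn}\Big\}\right).
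$$

The proof uses two concentration bounds from Appendix A. If $f(w,z)$ takes values in an interval of length $b$, then uniformly

$$
|\langle G_\tau P,\Gamma_f\rangle|\le Cb\,\mathcal E(P). \tag{2}
$$

If $f$ is also $(L/\tau)$-Lipschitz, then uniformly

$$
|\langle P,\Gamma_f\rangle|\le Cb\,\mathcal E(P)+CL\sqrt{d/n}. \tag{3}
$$

**Proof.** Put $g_1=g+r$ and $r_1=r-T_\tau r$, so that $\ell=T_\tau g_1+r_1$. The function $g_1$ is $(2\Lambda/\tau)$-Lipschitz. The function $r_1$ is $(2\theta/\tau)$-Lipschitz and satisfies $|r_1|\le\theta\,\mathbb E|\zeta|\le\theta$. In particular, $T_\tau g_1$ takes values in $[-1,2]$.

Let $\bar g$ be $g_1$ clipped to $[-2,3]$, and let $r_2=T_\tau(g_1-\bar g)$. Then

$$
\ell=T_\tau\bar g+r_1+r_2,\qquad |r_2|\le4.
$$

The gradient of $g_1-\bar g$ has norm at most $2\Lambda/\tau$ almost everywhere, and it vanishes where $-2<g_1<3$. By Markov's inequality and the Gaussian Poincaré inequality,

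$$
|\nabla r_2(w)|\le\frac{2\Lambda}{\tau}\,\mathbb P\big[\,|g_1(w+\tau\zeta)-T_\tau g_1(w)|\ge1\,\big]\le\frac{2\Lambda}{\tau}\cdot\frac{2\Lambda}{\sqrt d}.
$$

Apply (2) to $\bar g$. Apply (3) to $r_2$ with $L=4\Lambda^2/\sqrt d$, and to $r_1$ with $L=2\theta$. For $r_1$ we also have the trivial bound $|\Gamma_{r_1}|\le2\theta$. Using confidence $\delta/3$ in each application and adding the results proves the claim. ∎

**The leading constant is universal.** Deconvolution can make $\Lambda$ very large, but $\Lambda$ does not multiply $\mathcal E(P)$. In high dimension, $g_1(w+\tau\zeta)$ concentrates near its bounded mean, so its large values can be clipped.

**Comparison with the smoothed dual norm.** The regret analysis in [14] requires the loss to have finite norm in the dual of the smoothed total variation distance. By the Hahn–Banach theorem, this means that $\ell(\cdot,z)=T_\tau g$ for some bounded $g$. Such a function is entire. Allowing a remainder is therefore necessary for going beyond entire losses.

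## 3. Applications

### 3.1 Analytic losses via the backward heat equation

Our first decomposition truncates the formal inverse of $T_\tau$.

**Lemma 2.** *Let $f$ be smooth with $\|D^jf\|\le\beta_j<\infty$ for all $j\ge1$, and put*

$$
b_j=\frac{\beta_{2j+1}\,\tau^{2j+1}(1+j/d)^j}{(2j)!},\qquad g=\sum_{j=0}^{M-1}\frac1{j!}\Big(-\frac{\tau^2\Delta}{2d}\Big)^jf,
$$

*where $\Delta$ is the Laplacian and $M\ge1$. Then $g$ is $(\sum_{j<M}b_j/\tau)$-Lipschitz, and $f-T_\tau g$ is $(b_M/\tau)$-Lipschitz.*

**Proof.** Fix a unit vector $v$. The formula for Gaussian moments gives

$$
\frac1{j!}\Big(\frac{\tau^2\Delta}{2d}\Big)^j\partial_vf(w)=\frac{\tau^{2j}}{(2j)!}\,\mathbb E\,D^{2j+1}f(w)[v,\zeta,\dots,\zeta].
$$

By (1), this is at most $b_j/\tau$ in absolute value, which proves the first claim. Next, $U(s)=T_{\sqrt s}\,\partial_vf(w)$ satisfies $U^{(j)}(s)=T_{\sqrt s}(\Delta/2d)^j\partial_vf(w)$. Its Taylor polynomial of degree $M-1$ at $s=\tau^2$, evaluated at $0$, equals $\partial_vT_\tau g(w)$. The Lagrange remainder is at most $b_M/\tau$ by the same display. ∎

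**Theorem 3.** *Suppose that $\|D^j\ell\|\le B\,j!\,\rho^{-j}$ for all $j\ge1$, where $B\ge1$, and let $\tau<\rho$. There is a constant $\kappa$, depending only on $B$ and $\tau/\rho$, such that uniformly*

$$
|\mathrm{gen}(P)|\le C\,\mathcal E(P)+\frac{\kappa}{\sqrt n}.
$$

**Proof.** Let $q=\tau/\rho$ and $M=\lfloor(1-q)d\rfloor$. For $j\le M$ we have $1+j/d\le2-q\le1/q$, and hence $b_j\le B(2j+1)q^j$. Thus $\sum_{j<M}b_j\le2B/(1-q)^2$. Moreover, $M\ge1$ and $b_M\le d^{-1/2}$ once $d\ge d_0(B,q)$.

For such $d$, apply Theorem 1 with $\Lambda=2B/(1-q)^2$ and $\theta=d^{-1/2}$. For $d<d_0$, apply (3) to $\ell$ with $L=B$. ∎

For example, consider the sigmoid loss $\ell(w,(x,y))=1/(1+e^{y\langle w,x\rangle})$ with $|x|\le1$ and $y=\pm1$. Since $|1+e^t|\ge1$ when $|\operatorname{Im}t|\le\pi/2$, Cauchy's estimates give $B=1$ and $\rho=\pi/2$. For $x\ne0$ this loss has complex poles, so its smoothed dual norm is infinite at every noise level.

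### 3.2 General smoothness classes via extrapolation

From now on, $\beta=(\beta_j)_{j\ge0}$ is a sequence in $(0,\infty]$ with $\beta_0=1$ and $\beta_1<\infty$. We make the usual log-convexity assumption that the ratios

$$
m_j=\beta_{j-1}/\beta_j,\qquad j\ge1,
$$

are nonincreasing, with $m_j=0$ when $\beta_j=\infty$. Let $\mathcal C_\beta$ consist of the functions $f:\mathbb R^d\to[0,1]$ that are $C^j$ with $\|D^jf\|\le\beta_j$ whenever $\beta_j<\infty$. A loss belongs to $\mathcal C_\beta$ if every $\ell(\cdot,z)$ does. The class is *quasi-analytic* if $\sum_jm_j=\infty$.

Our upper and lower bounds involve a single function $h_\beta$, which measures the height of a bump of a given width. In the quasi-analytic case, set $h_\beta\equiv0$. Otherwise, define

$$
V(a)=\sum_{j\ge1}\min\{a,m_j\},\qquad A(a)=\inf_{j\ge0}\beta_ja^j=\prod_{j:\,m_j>0}\min\{1,a/m_j\}.
$$

The function $V$ is an increasing bijection from $(0,m_1]$ to $(0,\sum_jm_j]$. We set

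$$
h_\beta(x)=A(V^{-1}(x))\quad\text{for }0<x\le\textstyle\sum_jm_j,
$$

and $h_\beta(x)=1$ for larger $x$. Note that $h_\beta$ is then strictly positive. With $s$ derivatives bounded by one, $h_\beta(x)=(x/s)^s$ for $x\le s$. For $\beta_j=(j!)^\alpha$ with $\alpha>1$, the quantity $\log(1/h_\beta(x))$ has order $x^{-1/(\alpha-1)}$ as $x\to0$.

**Theorem 4.** *Suppose that $12\tau\le\sum_jm_j$, and let $\theta\in(0,1]$ satisfy $\theta\ge h_\beta(12\tau)$. There is a constant $\kappa$, depending only on $\beta$, $\tau$ and $\theta$, such that every loss in $\mathcal C_\beta$, in every dimension, satisfies uniformly*

$$
|\mathrm{gen}(P)|\le C\,\mathcal E(P)+\frac{\kappa}{\sqrt n}+C\theta\min\Big\{1,\sqrt{\frac dn}\Big\}.
$$

*For a quasi-analytic class, every $\tau>0$ and every $\theta\in(0,1]$ is allowed.*

A single Taylor expansion does not suffice here. We use the following one-dimensional extrapolation formula, proved in Appendix B.1.

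**Lemma 5.** *Let $1\le k\le N$ and $a_1=\dots=a_k\ge a_{k+1}\ge\dots\ge a_N>0$, with $\sum_{j\le N}a_j\ge e\tau$. There are $t_1,\dots,t_N\ge\tau$ and $c_1,\dots,c_N\in\mathbb R$ such that every $u\in C^N(\mathbb R)$ with bounded derivatives satisfies*

$$
\Big|u(0)-\sum_{i=1}^Nc_iu(t_i)\Big|\le\max_{k\le j\le N}a_1\cdots a_j\,\|u^{(j)}\|_\infty.
$$

**Proof of Theorem 4.** We first choose the parameters of Lemma 5 in the form $a_j=\min\{a,m_{j+1}\}$, in such a way that

$$
2\tau\,a_1\cdots a_j\,\beta_{j+1}\le\theta\qquad\text{for }k\le j\le N. \tag{4}
$$

Suppose that the class is quasi-analytic. Choose $0<a\le m_2$ with $2\tau a\beta_2\le\theta$. The series $\sum_ja_j$ diverges, so some $N$ satisfies $\sum_{j\le N}a_j\ge e\tau$. Take $k=1$. Since $a_j\le m_{j+1}$, the products $a_1\cdots a_j\beta_{j+1}$ are nonincreasing in $j$, and (4) follows.

Suppose instead that $\sum_jm_j<\infty$. Choose $a<a'\le m_1$ with $V(a)=6\tau$ and $V(a')=12\tau$. Then

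$$
\frac{A(a')}{A(a)}=\prod_{j:\,m_j>0}\frac{\min\{a',m_j\}}{\min\{a,m_j\}}\ge1+\frac{V(a')-V(a)}{a}\ge\frac{6\tau}{a}.
$$

Since $A(a')=h_\beta(12\tau)\le\theta$, this gives

$$
\tau A(a)/a\le\theta/6. \tag{5}
$$

If $a>m_2$, then $A(a)/a=\beta_1$, and the theorem follows from Theorem 1 with $g=0$ and $r=\ell$.

If $a\le m_2$, then $V(a)\ge2a$, so $\sum_ja_j=V(a)-a\ge3\tau$. Let $k$ be the last index with $m_{k+1}\ge a$. Choose $N\ge k$ with $a_N>0$ and $\sum_{j\le N}a_j\ge e\tau$. For $k\le j\le N$,

$$
a_1\cdots a_j\,\beta_{j+1}=a^k\beta_{k+1}=A(a)/a,
$$

so (4) follows from (5).

None of these choices depends on $d$. If $d<N^2$, apply (3) to $\ell$ with $L=\tau\beta_1$. Its last term is at most $C\tau\beta_1N/\sqrt n$, as required. If $d\ge N^2$, take $t_i$ and $c_i$ from Lemma 5 and define

$$
g=\sum_{i=1}^Nc_i\,T_{\sqrt{t_i^2-\tau^2}}\,\ell,\qquad r=\ell-T_\tau g=\ell-\sum_{i=1}^Nc_i\,T_{t_i}\ell.
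$$

The function $g$ is $(\Lambda/\tau)$-Lipschitz for $\Lambda=1+\tau\beta_1\sum_i|c_i|$. To bound the remainder, fix $w$, $z$ and a unit vector $v$, and let $u(t)=\mathbb E\,\partial_v\ell(w+t\zeta,z)$. By (1), for $j\le N$,

$$
\|u^{(j)}\|_\infty\le\beta_{j+1}\mathbb E|\zeta|^j\le\beta_{j+1}e^{j^2/(2d)}\le2\beta_{j+1}.
$$

Lemma 5 and (4) now give

$$
|\partial_vr(w,z)|=\Big|u(0)-\sum_ic_iu(t_i)\Big|\le\theta/\tau.
$$

Theorem 1 completes the proof. ∎

For $s\ge2$ derivatives bounded by one, the proof uses $N=k=s-1$ and $a_j=6\tau/s$. By scaling, the coefficients $c_i$ can be chosen independently of $\tau$. Hence, for all $\tau\le s/12$, the constant $\kappa$ depends only on $s$. For $s=1$ it is universal.

### 3.3 A matching lower bound via wiretap codes

The last term of Theorem 4 is necessary even when the smoothed relative entropy is exponentially small.

**Theorem 6.** *For every $\beta$, $\tau$, $d$ and $n$, there are a loss in $\mathcal C_\beta$, a data distribution, a prior and an algorithm such that $\mathcal D_\tau(P_{W_n|S_n}\|P_1)\le2^{-d}$ for every sample, and*

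$$
\mathbb E\,\mathrm{gen}(P_{W_n|S_n})\ge\frac14\,h_\beta(10^{-4}\tau)\min\Big\{1,\sqrt{\frac dn}\Big\}.
$$

The loss is assembled from the following bumps, constructed in Appendix B.2.

**Lemma 7.** *For every $x>0$ and $d\ge1$, there is a function $\psi\in\mathcal C_\beta$, supported in the open ball of radius $3x$ about the origin, with $\psi(0)=h_\beta(x)$.*

**Proof of Theorem 6.** *Step 1: overfitting from stored bits.* Let $k\le n$ and $h\ge0$. Suppose that we have nonempty sets $\mathcal X_\sigma\subset\mathbb R^d$, indexed by $\sigma\in\{\pm1\}^k$, and functions $f_1,\dots,f_k:\mathbb R^d\to[-1,1]$ obeying the derivative bounds $\beta$, with $f_i=h\sigma_i$ on $\mathcal X_\sigma$.

Let $Z_t=(I_t,Y_t)$ be uniform on $\{1,\dots,k\}\times\{\pm1\}$, and put $\ell(w,(i,y))=(1-yf_i(w))/2$. Every hypothesis has risk $1/2$. The algorithm computes $X_i=\sum_tY_t\mathbf 1\{I_t=i\}$, sets $\sigma_i=\operatorname{sign}X_i$ with ties broken arbitrarily, and outputs a point of $\mathcal X_\sigma$. Its generalization error is $\frac h{2n}\sum_i|X_i|$.

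With $\nu=n/k\ge1$, we have $\mathbb EX_i^2=\nu$ and $\mathbb EX_i^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $\mathbb E|X_i|\ge\sqrt\nu/2$. Therefore

$$
\mathbb E\,\mathrm{gen}(P_{W_n|S_n})\ge\frac h4\sqrt{\frac kn}. \tag{6}
$$

*Step 2: hiding the bits.* Let $k=\min\{n,d\}$ and let $P_1$ be the law of $\tau\zeta$. Draw $16^d$ points from $P_1$ for each set $\mathcal X_\sigma$, all independently. Let $P_\sigma$ be uniform on $\mathcal X_\sigma$. The next two estimates are invariant under scaling, so we may take $\tau=\sqrt d$ in verifying them.

Write $\phi_s$ for the density of $\mathcal N(0,sI)$. The density of $G_\tau P_\sigma$ is an average of $16^d$ independent functions with mean $\phi_2$. Hence

$$
\mathbb E\,\chi^2(G_\tau P_\sigma\|G_\tau P_1)\le16^{-d}\int\frac{\mathbb E_{W\sim P_1}\phi_1(y-W)^2}{\phi_2(y)}\,\mathrm dy=8^{-d}.
$$

Here each coordinate contributes the factor $(3\pi)^{-1/2}\int e^{-y^2/12}\,\mathrm dy=2$. Since relative entropy is at most $\chi^2$, Markov's inequality and a union bound show that

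$$
\max_\sigma\mathcal D_\tau(P_\sigma\|P_1)\le2^{-d} \tag{7}
$$

fails with probability at most $2^d4^{-d}\le1/2$.

The difference of two points has density at most $(4\pi)^{-d/2}$. A ball of radius $\varepsilon\sqrt d$ has volume at most $(2\pi e\varepsilon^2)^{d/2}$. There are at most $1024^d/2$ pairs, so the probability that some pair is within distance $\tau/1200$ is at most

$$
\frac12\left(\frac{1024\sqrt{e/2}}{1200}\right)^d<\frac12.
$$

We can therefore fix points that satisfy (7) and are more than $\tau/1200$ apart.

*Step 3: reading the bits.* Take $\psi$ from Lemma 7 with $x=10^{-4}\tau$, and put

$$
f_i(w)=\sum_\sigma\sigma_i\sum_{w'\in\mathcal X_\sigma}\psi(w-w').
$$

The summands have disjoint supports because $6x<\tau/1200$. Thus Step 1 applies with $h=h_\beta(x)$ to the algorithm that samples from $P_\sigma$. The claim follows from (6) and (7). ∎

The term $\sqrt{\mathcal D_\tau/n}$ is also necessary, in every class and every dimension. Let $1\le K\le n$ and $k=\lfloor K\rfloor$. Choose distinct integers $p_\sigma$ and set

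$$
\mathcal X_\sigma=\{(2\pi p_\sigma/\beta_1,0,\dots,0)\},\qquad f_i(w)=\sum_\sigma\sigma_i\operatorname{sinc}^2(\beta_1w_1/2-\pi p_\sigma),
$$

where $\operatorname{sinc}t=(\sin t)/t$. The identity $\sum_{p\in\mathbb Z}\operatorname{sinc}^2(t-\pi p)=1$ gives $|f_i|\le1$. Bernstein's inequality for band-limited functions gives $\|D^jf_i\|\le\beta_1^j\le\beta_j$. Under the uniform prior on these points, data processing gives $\mathcal D_\tau\le k\log2\le K$. By (6), the expected error is at least $\frac14\sqrt{\lfloor K\rfloor/n}$.

### 3.4 The dichotomy

Fix $\beta$, $\tau>0$ and $K>0$. Let $\mathcal G_n$ be the supremum of $\mathbb E\,\mathrm{gen}(P_{W_n|S_n})$ over all dimensions, losses in $\mathcal C_\beta$, data distributions, priors, and algorithms with $\mathcal D_\tau(P_{W_n|S_n}\|P_1)\le K$ almost surely.

**Corollary 8.** *We have*

$$
\tfrac14\,h_\beta(10^{-4}\tau)\le\liminf_{n\to\infty}\mathcal G_n\le\limsup_{n\to\infty}\mathcal G_n\le C\,h_\beta(12\tau).
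$$

*In particular, $\mathcal G_n\to0$ if and only if $\sum_j\beta_{j-1}/\beta_j=\infty$.*

**Proof.** For the lower bound, use Theorem 6 with $d\ge n$ and $2^{-d}\le K$. The upper bound is trivial if $12\tau>\sum_jm_j$. Otherwise, use Theorem 4 with $\delta=1/n$ and let $n\to\infty$. Then take the infimum over admissible $\theta$. ∎

In contrast with Theorem 3, quasi-analyticity alone implies no rate of convergence. The following is proved in Appendix B.3.

**Proposition 9.** *For all $\tau,K>0$ and every sequence $\varepsilon_n\to0$, there is a quasi-analytic class with $\mathcal G_n\ge\varepsilon_n$ for infinitely many $n$.*

## 4. Extensions

### 4.1 Wasserstein bounds and uniform convergence

Joint convexity of relative entropy gives the inequality

$$
\mathcal D_\tau(P\|P_1)\le\frac{d\,\mathbb W_2^2(P,P_1)}{2\tau^2}, \tag{8}
$$

where $\mathbb W_2$ is the Wasserstein-2 distance [14]. Lugosi and Neu use it with $\tau=1/2$ and ask about the resulting factor $d$. Theorem 4 allows $\tau$ to grow.

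**Corollary 10.** *The following statements are equivalent.*

1. *The class $\mathcal C_\beta$ is quasi-analytic.*
2. *There is a sequence $\lambda_d=o(d)$ such that every loss in $\mathcal C_\beta$ satisfies uniformly*
$$
|\mathrm{gen}(P)|\le C\sqrt{\frac{\lambda_d\big(1+\mathbb W_2^2(P,P_1)\big)+\log(e/\delta)}{n}}. \tag{9}
$$
3. *For every $\varepsilon>0$, some sample size $n=o(d)$ guarantees $\mathbb E\sup_{|w|\le1}|\Gamma_\ell(w)|\le\varepsilon$ for all losses in $\mathcal C_\beta$ and all $\mu$.*

**Proof.** Assume the first statement. For each integer $s\ge1$, let $\kappa_s\ge s$ be a valid constant in Theorem 4 for $\tau=s$ and $\theta=1/s$. By (8), inequality (9) holds with

$$
\lambda_d=\min_{s\ge1}\,(d/s^2+\kappa_s^2)=o(d).
$$

The second statement implies the third: take $P$ and $P_1$ to be point masses at $w$ and $0$, and take $\delta=\varepsilon/2$.

Finally, suppose that the class is not quasi-analytic. By comparison of volumes, the unit ball contains $2^d$ points at mutual distance at least $1/2$. Place the bumps of Lemma 7, with $x=1/12$, at these points. For every $n\le d$, inequality (6) with $k=n$ gives a problem with

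$$
\mathbb E\sup_{|w|\le1}\Gamma_\ell(w)\ge h_\beta(1/12)/4>0.
$$

So the third statement fails. ∎

For the class studied in [14], the improvement can be made explicit.

**Corollary 11.** *If $\|D^j\ell\|\le B$ for all $j\ge1$, where $B\ge1$, then (9) holds with $\lambda_d=d/\log^2d$ for all $d\ge d_0(B)$.*

**Proof.** Use Lemma 2 with $M=d$ and $\tau=(\log d)/24$. Then

$$
\sum_{j<d}b_j\le B\tau\cosh(\sqrt2\,\tau)\le Be^{3\tau}=Bd^{1/8},\qquad b_d\le\frac{B\tau(2\tau^2)^d}{(2d)!}.
$$

For large $d$, we have $b_d\le d^{-1/2}$ and $B^2d^{1/4}\le\sqrt d/\log d$. Apply Theorem 1 and (8). ∎

### 4.2 Mutual information after noise

Take $P_1$ to be the marginal law of $W_n$. Then $\mathbb E\,\mathcal D_\tau(P_{W_n|S_n}\|P_1)$ equals the mutual information $I(W_n+\tau\zeta;S_n)$. Under the assumptions of Theorem 3, integrating its tail bound and applying Jensen's inequality gives

$$
\big|\mathbb E\,\mathrm{gen}(P_{W_n|S_n})\big|\le C\sqrt{\frac{I(W_n+\tau\zeta;S_n)}{n}}+\frac{\kappa+C}{\sqrt n}.
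$$

Thus, for analytic losses, the information in the bound of Xu and Raginsky [20] may be measured after adding noise of any length $\tau<\rho$. The only costs are a universal factor and a dimension-free term of order $n^{-1/2}$.

## 5. Conclusion

The smoothed relative entropy controls the noiseless output, uniformly in the dimension, exactly for quasi-analytic classes of losses. The same condition separates linear from sublinear sample complexity for uniform convergence on the ball.

Several quantitative questions are not settled here. We do not know whether analyticity, or the restriction $\tau<\rho$, is necessary for a dimension-free rate of order $n^{-1/2}$. Proposition 9 shows only that quasi-analyticity is insufficient. We have not determined the smallest possible $\lambda_d$ for any quasi-analytic class. Finally, the constant $\kappa$ in Theorem 4 is not explicit, and the factors $12$ and $10^{-4}$ in the noise level have not been optimized.

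## References

[1] I. Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv preprint, 2025.

[2] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 8, 2007.

[3] A. Bandeira, S. Gopi, H. Jiang, K. Lucca, and T. Rothvoss. A geometric perspective on the injective norm of sums of random tensors. arXiv preprint, 2024.

[4] T. Bang. The theory of metric spaces applied to infinitely differentiable functions. *Mathematica Scandinavica*, 1, 1953.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

[7] J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 89, 1994.

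[8] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

[9] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[10] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 7, 1938.

[11] V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767, 2018.

[12] A. Lemire Paquin, B. Chaib-Draa, and P. Giguère. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.

[13] G. Lugosi and G. Neu. Generalization bounds via convex analysis. *COLT*, 2022.

[14] G. Lugosi and G. Neu. Online-to-PAC conversions: Generalization bounds via regret analysis. arXiv:2305.19674, 2023.

[15] D. McAllester. Some PAC-Bayesian theorems. *COLT*, 1998.

[16] F. Nazarov, M. Sodin, and A. Volberg. Lower bounds for quasianalytic functions, I. How to control smooth functions? arXiv:math/0208233, 2002.

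[17] G. Neu, G. K. Dziugaite, M. Haghifam, and D. M. Roy. Information-theoretic generalization bounds for stochastic gradient descent. *COLT*, 2021.

[18] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18, 1989.

[19] A. D. Wyner. The wire-tap channel. *Bell System Technical Journal*, 54, 1975.

[20] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## Appendix A. Concentration bounds

We prove (2) and (3) using standard inequalities from [5]. Combining PAC-Bayesian bounds with chaining, as we do for (3), is an idea developed in [2].

Let $X(y)$ be a jointly measurable function of $y\in\mathbb R^d$ and the sample. Suppose that it has mean zero and changes by at most $b/n$ when one data point changes. The bounded-differences inequality gives $\mathbb Ee^{\lambda X(y)}\le e^{\lambda^2b^2/(8n)}$ for all real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,2n/b^2)$ gives $\mathbb Ee^{nX(y)^2/b^2}\le\sqrt2$.

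By Markov's inequality, $\langle G_\tau P_1,e^{nX^2/b^2}\rangle\le\sqrt2/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality and the Donsker–Varadhan formula give

$$
\langle G_\tau P,|X|\rangle\le\langle G_\tau P,X^2\rangle^{1/2}\le b\,\mathcal E(P)\qquad\text{for all }P. \tag{10}
$$

Taking $X=\Gamma_f$ proves (2).

For (3), define $H(y)=\sup_{|w-y|\le2\tau}|\Gamma_f(w)|$. Since $\mathbb P[|\zeta|\le2]\ge3/4$, we have $|\Gamma_f|\le\frac43T_\tau H$. Hence

$$
|\langle P,\Gamma_f\rangle|\le\tfrac43\langle G_\tau P,H\rangle.
$$

By Hoeffding's lemma, $\Gamma_f(w)-\Gamma_f(w')$ is subgaussian with parameter $L|w-w'|/(\tau\sqrt n)$. Dudley's entropy bound on a ball of radius $2\tau$ therefore gives

$$
\mathbb EH(y)\le\frac{b}{2\sqrt n}+CL\sqrt{\frac dn}\qquad\text{for every }y.
$$

Applying (10) to $X=H-\mathbb EH$ proves (3). ∎

## Appendix B. Tools for smoothness classes

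### B.1 The proof of Lemma 5

Write $\pi_j=a_1\cdots a_j$, with $\pi_0=1$, and let $p(u)=\max_{k\le j\le N}\pi_j\|u^{(j)}\|_\infty$. Choose distinct points $t_1,\dots,t_N$ in $J=[\tau,\tau+a_N/e]$.

We first show that $|u(0)|\le1$ whenever $p(u)\le1$ and $u$ vanishes at all the $t_i$. Adapting Bang's argument (see [16, Lemma 2.1]), define

$$
\Phi(t)=\max_{0\le j\le N}e^{-j}\pi_j|u^{(j)}(t)|.
$$

By Rolle's theorem, each $u^{(j)}$ with $j<N$ has a zero in $J$. Repeated integration gives $|u^{(j)}(\tau)|\le(a_N/e)^{N-j}/\pi_N$. Thus $\Phi(\tau)\le e^{-N}$.

Next, we claim that for $k\le q\le N$ and $s\ge0$,

$$
\Phi(t-s)\le\max\{\Phi(t),e^{-q}\}\exp(es/a_q). \tag{11}
$$

The terms of $\Phi(t-s)$ with $j\ge q$ are at most $e^{-q}$, because $p(u)\le1$. For $j<q$, use Taylor's formula together with $\pi_j\le\pi_{j+i}\,a_q^{-i}$, which holds when $j+i\le q$. This gives

$$
e^{-j}\pi_j|u^{(j)}(t-s)|\le\Phi(t)\sum_{i=0}^{q-j-1}\frac{(es/a_q)^i}{i!}+e^{-q}\frac{(es/a_q)^{q-j}}{(q-j)!},
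$$

and (11) follows.

Start at $\tau$ and move left by $a_q/e$ for $q=N,N-1,\dots,k+1$. By (11), we have $\Phi\le e^{-(q-1)}$ throughout the step indexed by $q$. After these steps, $\Phi\le e^{-k}$. Applying (11) with $q=k$ shows that $\Phi\le1$ for a further distance $ka_k/e$. The total distance is $\sum_{j\le N}a_j/e\ge\tau$, so $|u(0)|\le\Phi(0)\le1$.

By homogeneity, $|u(0)|\le p(u)$ on the subspace of functions vanishing at all the $t_i$. The Hahn–Banach theorem extends $u\mapsto u(0)$ from this subspace to a linear functional $R$ with $|R(u)|\le p(u)$ for all $u$. The functional $u\mapsto u(0)-R(u)$ vanishes on the common kernel of the evaluations at $t_1,\dots,t_N$. It is therefore a linear combination of them. ∎

### B.2 The proof of Lemma 7

In the quasi-analytic case, take $\psi=0$. Otherwise, we use a radial version of the classical construction by repeated convolution [9, Section 1.3].

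Choose $a\le m_1$ with $V(a)=\min\{x,\sum_jm_j\}$. Put $a_j=\min\{a,m_j\}$ and $h=A(a)=h_\beta(x)$. Let $U_j$ be independent and uniform on the centered discs of radii $4a_j/\pi$ in $\mathbb R^2$, with $U_j=0$ if $a_j=0$. Then $\sum_j|U_j|\le1.3x$.

Let $\varphi_0:\mathbb R^2\to[0,1]$ be smooth and radial, equal to one up to radius $1.4x$ and zero beyond radius $1.6x$. Define

$$
\varphi(y)=h\,\mathbb E\,\varphi_0\Big(y+\sum_jU_j\Big).
$$

This function is smooth and radial. It equals $h$ near the origin and vanishes beyond radius $2.9x$.

The derivative, in a unit direction, of the uniform density on a disc of radius $\varrho$ is a signed measure of total mass $4/(\pi\varrho)$. Suppose that $\beta_j<\infty$. Placing one derivative on each of the densities of $U_1,\dots,U_j$ gives

$$
\|\partial_v^j\varphi\|_\infty\le\frac{h}{a_1\cdots a_j}\le\beta_j.
$$

The last inequality holds because $\beta_ja_1\cdots a_j=\prod_{l\le j}\min\{1,a/m_l\}\ge A(a)$.

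Now put $\psi(w)=\varphi(|w|,0)$ on $\mathbb R^d$. It is smooth, since it is constant near the origin. Every line lies in a subspace of dimension at most two, so the same bound holds for $\partial_v^j\psi$. By Banach's theorem [10], the norm of a symmetric multilinear form on a Euclidean space equals the supremum of its absolute value at $(v,\dots,v)$ over unit vectors $v$. Hence $\|D^j\psi\|\le\beta_j$. ∎

### B.3 The proof of Proposition 9

We construct the ratios $m_j$ in stages, beginning with $m_1=1$. Suppose that positive ratios $m_1\ge\dots\ge m_J$ have been fixed. Extend them provisionally to a positive, nonincreasing and summable sequence $m'$. Let $\beta'$ be the corresponding derivative bounds, and put $h=h_{\beta'}(10^{-4}\tau)>0$.

Choose $n$, larger than at all earlier stages, with $\varepsilon_n\le h/8$. Theorem 6, with $d\ge n$ and $2^{-d}\le K$, provides a problem with expected generalization error at least $h/4$.

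Convolve its loss with a probability density whose Fourier transform is supported in a ball of radius $\lambda$. The loss is bounded and Lipschitz, so by rescaling a fixed such density we can make the change at most $h/16$ everywhere. The new loss $\tilde\ell$ belongs to $\mathcal C_{\beta'}$, and the same algorithm has expected error at least $h/8\ge\varepsilon_n$. Bernstein's inequality also gives $\|D^{j+1}\tilde\ell\|\le\lambda\|D^j\tilde\ell\|$ for all $j$.

Choose $J'>J$ with $m'_{J'}\le1/\lambda$, and fix $m_j=m'_j$ for $j\le J'$. Every nonincreasing continuation satisfies $\beta_j\ge\beta'_{J'}\lambda^{j-J'}$ for $j\ge J'$. Thus $\tilde\ell$ belongs to the final class, whatever happens at later stages.

End the stage by repeating the value $m_{J'}$ until the sum of the ratios has increased by at least one. After infinitely many stages, $\sum_jm_j=\infty$, and $\mathcal G_n\ge\varepsilon_n$ at every chosen sample size. ∎
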